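# How Many UAVs Can a Moving Recharging Station Save in Persistent Aerial Service?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping a set of aerial locations permanently occupied takes spare UAVs, because every UAV must keep returning to a recharging station. Arribas, Cholvi and Mancuso bounded the fleet size from below for a single fixed station. We ask what is gained if that station may move at up to $v$ times the speed of the UAVs.

Let $L^*$ be their bound, before rounding, at the best fixed position. For $v\le1$ and sorties that serve one location each, we prove that every route and schedule need at least $(1-v/2)L^*$ UAVs. We design a scheme, MoRR, that attains this bound, rounded up, on an infinite family of two-location scenarios. If sorties may serve several locations, at least $L^*/(1+v)$ UAVs are still needed.

The behavior changes at $v=1$. A station no faster than the UAVs can serve only scenarios that a fixed one can serve, whereas a faster one multiplies the supremum of the serviceable radii by exactly $(1+v)/2$.

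Finally, we study slow stations when the $N$ locations are bounded away from the best fixed position and from the range limit. On regular polygons of suitable radii, MoRR saves a fraction $v/(N\sin(\pi/N))$ of $L^*$, which is optimal up to rounding and $O(v^{4/3})$. With many locations at evenly spread distances, no scheme saves a fraction above $O(v^{6/5}\log(1/v))$.

**Index Terms:** UAV, recharge schedule, mobile recharging station, fleet size, persistent aerial service.

## I. Introduction

Unmanned aerial vehicles (UAVs) that act as relays or sensors often have to hold a position for much longer than a battery lasts. They must then work in shifts, and the time spent flying to and from the recharging station (RS) is paid for with extra vehicles.

Arribas, Cholvi and Mancuso [1] formalized this as the *UAV Persistent Service* (UPS) problem. With flight time $f$, recharging time $c$ and displacement times $g_1,\dots,g_N$, they showed that the fleet has size at least

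$$M_{LB}=N+\Big\lceil\sum_i\frac{c+2g_i}{f-2g_i}\Big\rceil=\Big\lceil\sum_i\frac{f+c}{f-2g_i}\Big\rceil .$$

They motivate the use of a single RS by how easily it can be put in a good place. An RS that can be carried to a good place can also be kept moving. Is that worthwhile, even though the locations never move?

The sum above is convex in the position of the RS, which suggests parking it at the average position of any proposed route. However, a UAV pays for distance only at take-off and landing, and the RS may arrange to be near each location at just those instants.

In this article we measure that effect. Let $v$ be the ratio of the RS speed to the UAV speed. We first design a rotating scheme for homogeneous polygonal scenarios. We then prove our main result: for $v\le1$ and one location per sortie, no route saves more than a fraction $v/2$ of the best fixed-station bound, and this constant is sharp. For instance, a truck at 18 km/h that supports UAVs flying at 72 km/h saves at most 12.5% of that bound. For every $v>1$, in contrast, the fleet can shrink by an arbitrarily large factor. Lastly, we show that widely spread distances remove the first-order benefit of a slow RS, provided that no location is very near the RS or the range limit.

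Section II reviews related work and Section III gives the model. Section IV presents the algorithm. Section V proves the general bounds, and Section VI treats slow stations. Section VII concludes.

## II. Related Work

Fleet minimization with a fixed RS was studied by Shakhatreh et al. [2] and by Hartuv et al. [3], and recently for synchronized replacements by Ramesh and Thomas [4]. The closest work is [1]. Besides $M_{LB}$, it gives the HoRR algorithm, which serves $n$ locations at a common distance $g$ with $\lceil n(f+c)/(f-2g)\rceil$ UAVs [1, Theorem 1]. Our algorithm borrows the rotation of HoRR, and our lower bounds extend the duty-cycle accounting of [1, Theorem 4].

Mobile stations have mostly been studied as planning problems. Mathew et al. [5] route charging robots to meet UAVs on given trajectories, and Yu et al. [6] plan tours with recharging on ground vehicles. Seyedi et al. [7] and Lin et al. [8] minimize the time between visits to monitored points, while Trotta et al. [9] use mobile stations to track moving crowds.

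As observed in [7], one mobile station suffices for an area of any size if points only have to be revisited. Uninterrupted service is different, since all locations need the RS within every battery life. We know of no earlier bound on what mobility can save in that setting.

Our proofs use three classical ideas: Riesz's rising sun lemma, a discrete form of Cauchy's perimeter formula, and a mean-square estimate in the manner of Gallagher [10]. We prove the forms that we need.

## III. Reference Scenario

We keep the model of [1], except that the RS may move.

*a) The RS.* It follows a *route* $x(t)$ in Euclidean space with $|x(t)-x(t')|\le v|t-t'|$. It can launch, recover and recharge any number of UAVs without stopping.

*b) UAVs.* They are identical and have maximum speed 1. A *sortie* $(s,u)$ takes off at time $s$ and lands at time $u\le s+f$. Its UAV is available again at time $u+c$, where $c\ge0$.

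*c) Locations and displacements.* The locations are points $a_1,\dots,a_N$, and $d_i(t)=|x(t)-a_i|$. A sortie to location $i$ covers it during $[s+d_i(s),\,u-d_i(u)]$. As in [1], each sortie serves one location. Only Theorem 3 drops this assumption.

**The Mobile UPS problem.** *Find a route and a schedule that cover every location at all times from some instant on, using the minimum number $M_v$ of UAVs.*

We set $M_v=\infty$ if this is impossible. Neither routes nor schedules need be periodic. We require only that a schedule has a first sortie and finitely many sorties in any bounded time interval. We may assume that coverage holds on $[0,\infty)$ and that the RS is parked before the first sortie. Each $d_i$ is then bounded.

Our benchmark is

$$L(y)=\sum_{i=1}^N\frac{f+c}{f-2|y-a_i|},\qquad L^*=\min_y L(y),$$

where $L(y)=\infty$ if some $|y-a_i|\ge f/2$. Thus $\lceil L^*\rceil$ is $M_{LB}$ at the best fixed position.

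**Normalization.** In the proofs of lower bounds on the fleet we take $f=1$. A sortie of duration $F\le1$ occupies its UAV for $F+c\ge(1+c)F$. With $M$ UAVs, the sorties that take off before time $\Lambda$ therefore satisfy

$$(1+c)\sum F\le M\Lambda+O(1).\tag{1}$$

All these proofs bound $\sum F$ from below. Since $L$ has the same factor $1+c$, they may also take $c=0$.

## IV. Homogeneous Scenarios: the MoRR Algorithm

In this section, the $N\ge2$ locations are the vertices of a regular polygon of circumradius $g<f/2$. For $N=2$ the polygon is a segment. By convexity and symmetry, the best fixed position is the center. Hence $L^*=N(f+c)/(f-2g)$, and HoRR gives $M_0=\lceil L^*\rceil$.

Let $0<v\le1$ and

$$\kappa_N=\frac1{N\sin(\pi/N)},$$

which decreases from $\kappa_2=1/2$ to $1/\pi$. We call the scenario *tuned* if $m=(1-\kappa_Nv)f/(f-2g)$ is a positive integer. For any $N$, $v$ and $f$, every $m\ge1$ arises from exactly one radius $g$.

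The idea of *Mobile Rotating Recharge* (MoRR) is to make the RS turn together with the rotation of shifts.

**Algorithm 1: MoRR** (for a tuned scenario)

1. Set $P=f/m$ and $b=\kappa_NvP/2$.
2. Drive the RS at speed $v$ around the polygon obtained by shrinking the given one about its center to circumradius $b$.
3. Whenever the RS passes a vertex, launch a charged UAV to the corresponding location.
4. Recover that UAV at the same vertex $m$ laps later.

**Theorem 1.** *In a tuned scenario, MoRR covers all locations permanently with $\lceil(1-\kappa_Nv)L^*\rceil$ UAVs.*

*Proof.* A lap takes $2Nb\sin(\pi/N)/v=P$, so every sortie lasts $mP=f$. Since $f-2g=(1-\kappa_Nv)P$, each displacement takes $g-b=(f-P)/2\ge0$. Each UAV thus serves for exactly $P$, and its replacement arrives as it leaves.

Take-offs occur every $P/N$, and a UAV is ready $f+c$ after its own take-off. It is therefore enough to use, in cyclic order, $\lceil N(f+c)/P\rceil=\lceil(1-\kappa_Nv)L^*\rceil$ UAVs. ∎

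For example, take $N=2$, $f=45$ min, $c=15$ s, $g=15$ min and $v=2/3$, so that $m=2$. Displacements fall from 15 to 11.25 min, shifts grow from 15 to 22.5 min, and the fleet falls from 7 UAVs to 5.

## V. Heterogeneous Scenarios: Covering Cost and Range

We now allow arbitrary locations. We first prove the main lower bound and show that it is tight. We then consider sorties with several stops and stations faster than the UAVs.

### A. Covering cost

**Lemma 1.** *Let $v\le1$. By discarding and shortening sorties of a feasible schedule, we may assume that each location is served by sorties $(s_k,u_k)$, $k\ge0$, that cover consecutive intervals $[t_k,t_{k+1}]$, where $t_0\le0<t_1<t_2<\cdots$ and $t_k\to\infty$. Both $s_k$ and $u_k$ are increasing.*

*Proof.* Fix a location and omit its index. Among the service intervals that begin by time 0, select one that ends last. Among those that begin by that end, again select one that ends last, and so on. The selected intervals cover $[0,\infty)$, and their left ends $t_k$ increase strictly to infinity.

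By continuity of $u-d(u)$, we can advance the $k$-th landing until $u_k-d(u_k)=t_{k+1}$. The last claim holds because $s+d(s)$ and $u-d(u)$ are nondecreasing. ∎

For such a sequence we write

$$\alpha_k=d(s_k),\quad\beta_k=d(u_k),\quad W_k=\alpha_k+\beta_k,\quad P_k=t_{k+1}-t_k .$$

Sortie $k$ has duration $F_k=P_k+W_k\le f$.

**Theorem 2.** *For every scenario and every $0<v\le1$,*

$$M_v\ge(1-v/2)\,L^*.$$

*Proof.* Put $q=1-v/2$ and take a schedule as in Lemma 1 with a finite fleet. Let $\Lambda\to\infty$ along a sequence on which the averages of $x$ and of every $d_i$ over $[0,\Lambda]$ converge, to $\bar x$ and $\bar g_i$. By convexity, $\bar g_i\ge|\bar x-a_i|$.

Fix a location and let $p=1-2\bar g$. Sums below run over $k\ge1$ with $t_{k+1}\le\Lambda$. We will show that

$$p>0\qquad\text{and}\qquad\sum F_k\ge(q/p-o(1))\Lambda.\tag{2}$$

Adding over the locations and using (1) then gives $M\ge qL(\bar x)\ge qL^*$.

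We first compare $\bar g$ with the distances at take-offs and landings. Let $\Delta_k=\alpha_{k+1}-\alpha_k$ and $\Delta'_k=\beta_{k-1}-\beta_k$. Then

$$s_{k+1}-s_k=P_k-\Delta_k,\qquad u_k-u_{k-1}=P_k-\Delta'_k.$$

Lemma 3 in Appendix B gives

$$\int_{s_k}^{s_{k+1}}\!d\le P_k\alpha_k+\frac v4P_k^2+\frac{1-v}2P_k\Delta_k-\frac{1-v^2}{4v}\Delta_k^2-\frac{\alpha_{k+1}^2-\alpha_k^2}2 .$$

The same bound holds on $[u_{k-1},u_k]$, with $\beta_k,\beta_{k-1},\Delta'_k$ in place of $\alpha_k,\alpha_{k+1},\Delta_k$.

Define $z_k=-(1-v)(\Delta_k+\Delta'_k)/2$. It has four properties:

- $\sum z_k=O(1)$, because the sum telescopes.
- $z_k\le W_k$, because $-\Delta_k\le\alpha_k$ and $-\Delta'_k\le\beta_k$.
- $z_k\le vP_k$, because the speed limit gives $-\Delta_k\le v(P_k-\Delta_k)$, and likewise for $\Delta'_k$.
- $2z_k^2\le(1-v^2)(\Delta_k^2+\Delta_k'^2)$, by Cauchy–Schwarz and $(1-v)^2\le1-v^2$.

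Fix $r\in(0,1]$. We add the two integral bounds, sum over $k$, and add the bounded quantity $r\sum z_k$. The differences of squares telescope, which leaves

$$2\int_0^\Lambda d\le\sum\Big[P_kF_k-qP_k^2+z_k(r-P_k)-\frac{z_k^2}{2v}\Big]+O(1).$$

By Lemma 4 in Appendix B, each bracket is at most $(1-2qr)P_k+qr^2F_k$. Since $\sum P_k=\Lambda+O(1)$, we obtain

$$\sum F_k\ge\Big(\frac{2qr-p}{qr^2}-o(1)\Big)\Lambda .$$

If $p\le0$, a small enough $r$ contradicts (1). If $0<p\le q$, the choice $r=p/q$ gives (2). If $p>q$, then (2) follows from $F_k\ge P_k$. ∎

### B. Tightness

Theorems 1 and 2 meet when $N=2$.

**Corollary 1.** *In every tuned two-location scenario with $0<v\le1$, and for every $c\ge0$, MoRR is optimal and $M_v=\lceil(1-v/2)L^*\rceil$.*

We can also compare $M_v$ with the true optimum for a fixed RS.

**Corollary 2.** *For $0<v\le1$ and $L^*<\infty$, we have $M_v\ge(1-v/2-o(1))M_0$, uniformly over scenarios as $L^*\to\infty$. The constant $1-v/2$ cannot be increased.*

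*Proof.* Park the RS at its best position. Each term of $L^*$ lies in $[1,L^*]$. Group the locations whose terms lie in the same interval $[(1+\eta)^j,(1+\eta)^{j+1})$, and run HoRR on each group as if all its members were at its largest distance. This gives

$$M_0\le(1+\eta)L^*+1+\frac{\ln L^*}{\ln(1+\eta)}.$$

With $\eta=(L^*)^{-1/2}$ we get $M_0\le(1+o(1))L^*$, and Theorem 2 applies. For sharpness, let $m\to\infty$ in Corollary 1. ∎

### C. Sorties with several stops

With a moving RS, a UAV might profit from serving one location after take-off and another before landing. Even then, no more than half of $L^*$ can be saved.

**Theorem 3.** *Let $0<v\le1$, and allow a sortie to cover any number of locations, one at a time. Every feasible schedule uses at least $L^*/(1+v)$ UAVs.*

*Proof.* For $t\ge0$, let $G_i^\pm(t)$ be the least $\tau\ge0$ with $d_i(t\pm\tau)\le\tau$. Put $\sigma_i=1-G_i^--G_i^+$.

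Consider a sortie $(s,u)$ of duration $F$ whose total covering time is $h>0$. Suppose that it covers location $i$ at time $t\ge0$, and let $A=s+d_i(s)$ and $B=u-d_i(u)$. Then $A\le t\le B$. Also $h\le B-A$, since the UAV travels at least $d_i(s)+d_i(u)$.

The value $\tau=d_i(s)+v(t-A)/(1+v)$ satisfies $t-\tau=s+(t-A)/(1+v)$. Hence $d_i(t-\tau)\le\tau$ and $G_i^-(t)\le\tau$. Together with the symmetric bound on $G_i^+$, this gives

$$\sigma_i(t)\ge1-F+\frac{B-A}{1+v}\ge1-F+\frac h{1+v}\ge\frac h{(1+v)F},$$

where the last step uses $h\le F\le1$.

Charge $1/\sigma_i(t)$ per unit of time for covering location $i$. The sortie collects at most $(1+v)F$, so by (1),

$$\sum_i\int_0^\Lambda\frac{dt}{\sigma_i(t)}\le(1+v)M\Lambda+O(1).\tag{3}$$

As $v\le1$, the function $\tau-d_i(t\pm\tau)$ is nondecreasing in $\tau$. So $G_i^\pm(t)$ is the length of $\{\tau\ge0:\tau<d_i(t\pm\tau)\}$, and the substitution $t\mapsto t\pm\tau$ gives $\int_0^\Lambda G_i^\pm=\int_0^\Lambda d_i+O(1)$. With $\bar x$ and $\bar g_i$ as before, the average of $\sigma_i$ tends to $1-2\bar g_i\le1-2|\bar x-a_i|$. Jensen's inequality in (3) yields $(1+v)M\ge L(\bar x)$. ∎

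### D. Range

The *radius* $R$ of a scenario is that of the smallest ball containing its locations.

**Theorem 4.**

*(a) For $v\le1$, $M_v$ is finite if and only if $R<f/2$.*

*(b) For $v>1$, a finite $M_v$ implies $R\le(1+v)f/4$. Conversely, $M_v$ is finite for any two locations with $R<(1+v)f/4$.*

*Proof.* We have $L^*<\infty$ exactly when $R<f/2$, and a fixed RS then suffices. So (a) follows from Theorem 2.

For (b), fix a location and define

$$d_\pm(s)=\min_{\tau\ge0}\big(d(s\pm\tau)+\tau\big).$$

These functions are $v$-Lipschitz and satisfy $0\le d_\pm\le d$. A UAV that takes off at $s$ or later arrives no earlier than $s+d_+(s)$. A UAV that lands by $u$ leaves no later than $u-d_-(u)$.

For $s>0$, the instants just before $s+d_+(s)$ must be covered by sorties that take off before $s$. These sorties land before $s+f$, and therefore

$$d_+(s)+d_-(s+f)\le f.\tag{4}$$

We compare $d$ with $d_+$ by the rising sun argument. On the open set $U=\{d>d_+\}$, the function $s+d_+(s)=\min_{s'\ge s}(s'+d(s'))$ is locally constant. Thus $d_+$ has slope $-1$ on each component of $U$. The components have bounded length, and $d=d_+$ at their ends.

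On a component of length $\ell$ we have $\int d_+\ge\ell^2/2$, while Lemma 3 gives $\int(d-d_+)\le(v-1/v)\ell^2/4$. Writing $I=\int_0^\Lambda d_+$ and $I_U=\int_{U\cap[0,\Lambda]}d_+$, we get

$$\int_0^\Lambda(d-d_+)\le\frac{v^2-1}{2v}I_U+O(1).$$

The integral $\int_0^\Lambda d_+d_+'$ is bounded, and it is at most $-I_U+v(I-I_U)$. Hence $I_U\le vI/(1+v)+O(1)$, and

$$\int_0^\Lambda d\le\frac{1+v}2\int_0^\Lambda d_++O(1).$$

The same holds for $d_-$ by reversing time. Averaging (4) now gives $|\bar x-a_i|\le\bar g_i\le(1+v)f/4$ for every $i$.

For the converse, assume $R>0$ and let the RS shuttle at speed $v$ between the two locations, with period $P=4R/v$. Suppose that it is at one of them at times $0$ and $P$. Any interval $[t,t']\subseteq[0,P]$ is covered there by the sortie

$$s=\frac t{1+v},\qquad u=P-\frac{P-t'}{1+v},$$

which lasts $(4R+t'-t)/(1+v)$. This is at most $f$ whenever $t'-t\le(1+v)f-4R$. A fixed number of sorties per period therefore covers both locations, and a finite fleet can fly them. ∎

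For fixed $v>1$, the last construction uses a bounded fleet as $R$ increases to $f/2$, while $M_0\to\infty$. Thus Theorem 2 has no analogue beyond $v=1$.

## VI. Slow Stations

MoRR relies on all locations having the same shift length. We now examine how much this matters when $v$ is small.

Put the origin at the best fixed position and let $g_i=|a_i|$. A scenario is *$\varepsilon$-interior* if $\varepsilon f\le g_i\le(1/2-\varepsilon)f$ for all $i$. Below, $C$ denotes constants that depend only on $\varepsilon>0$. With $f=1$, define

$$e_i=\frac{a_i}{g_i},\qquad p_i=1-2g_i,\qquad w_i=\frac{1/p_i}{\sum_j1/p_j}.$$

Let $S(y)=y-\lfloor y\rfloor-1/2$. The following quantity measures how well the locations can agree, over a time $H$, on where the RS should go:

$$K_H=\sup_{\theta_1,\dots,\theta_N}\frac1H\int_0^H\Big|\sum_iw_ie_i\,S\Big(\frac{t-\theta_i}{p_i}\Big)\Big|\,dt .$$

**Lemma 2.** *In an $\varepsilon$-interior scenario, for all $0<v\le1$ and $H\ge1$,*

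$$M_v\ge\big(1-2vK_H-C(v/H+v^2H^2)\big)L^*.$$

The proof is in Appendix A.

### A. Near-optimality of MoRR

**Theorem 5.** *For an $\varepsilon$-interior regular polygon and $0<v\le1$,*

$$M_v\ge(1-\kappa_Nv-Cv^{4/3})L^*.$$

*Proof.* Let $H\in[v^{-1/3},v^{-1/3}+1]$ be a multiple of the common value $p$ of the $p_i$. Since $\sum e_i=0$, the function $V(t)=\sum_ie_iS((t-\theta_i)/p)$ is piecewise constant. In each period it jumps once by each $-e_i$.

By Lemma 5 in Appendix B, its values lie in a disc of radius $N\kappa_N/2$. Since $V$ has mean zero, its mean square is at most its mean squared distance from the center of that disc. Hence $K_H\le\kappa_N/2$, and Lemma 2 applies. ∎

Tuned polygons with $m\ge2$ are $1/(4m)$-interior. For each such $m$, MoRR is therefore optimal up to rounding and a fraction $O(v^{4/3})$, uniformly in $N$.

### B. Effect of heterogeneity

**Theorem 6.** *In an $\varepsilon$-interior scenario with $0<v\le1$, let $Q$ be the largest fraction of the distances $g_i$ that lie in one interval of length $v^{2/5}f$. Then*

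$$M_v\ge\big(1-Cv\sqrt Q\,\log(2/Q)\big)L^*.$$

*Proof.* Take $H=v^{-2/5}$. At most $H$ intervals of length $1/H$ cover $[0,1/2]$, so $Q\ge1/H$. Hence $v/H+v^2H^2\le2v\sqrt Q$. By Lemma 2, it remains to show that $K_H\le C\sqrt Q\log(2/Q)$.

Expand $S(y)=-\sum_{j\ge1}\sin(2\pi jy)/(\pi j)$. The part with $j>1/Q$ has mean square $O(Q)$ over a period. As $H\ge p_i$ and $\sum w_i=1$, it contributes $O(\sqrt Q)$ to $K_H$.

For $j\le1/Q$, put $V_j(t)=\sum_iw_ie_i\sin(2\pi j(t-\theta_i)/p_i)$. Consider the weight

$$\Phi(t)=\Big(\frac{\sin(\pi t/2H)}{\pi t/2H}\Big)^2.$$

It is at least $4/\pi^2$ on $[0,H]$ and has integral $2H$. Its Fourier transform vanishes at frequencies of absolute value above $1/(2H)$.

In $\int\Phi|V_j|^2$, only pairs $(i,l)$ with $j|1/p_i-1/p_l|\le1/(2H)$ therefore contribute. These pairs satisfy $|g_i-g_l|\le1/(4H)$, so there are at most $QN^2$ of them. Since $w_i\le C/N$, the mean square of $V_j$ on $[0,H]$ is at most $CQ$. Summing the root mean squares with weights $1/(\pi j)$ completes the proof. ∎

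Suppose, for example, that the distances are equally spaced over an interval of fixed positive length and that $N\ge v^{-2/5}$. Then $Q=O(v^{2/5})$, and the fraction of $L^*$ saved is $O(v^{6/5}\log(1/v))$ as $v\to0$. On a tuned polygon it is at least $v/\pi$, up to rounding.

## VII. Conclusions

We have determined the largest benefit of moving the RS in the UPS problem. Up to the speed of the UAVs, it is a fraction $v/2$ of the best fixed-station bound, with no gain in range. Beyond that speed, the attainable radius grows by the factor $(1+v)/2$. In interior scenarios, a slow RS gives a saving proportional to its speed only if a positive fraction of the locations are at nearly the same distance.

We do not know whether MoRR is exactly optimal for $N\ge3$, or whether the factor in Theorem 3 can be raised to $1-v/2$. We also do not claim that the exponent $6/5$ is sharp.

## References

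[1] E. Arribas, V. Cholvi and V. Mancuso, "Optimizing UAV recharge scheduling for heterogeneous and persistent aerial service," arXiv:2205.12656, 2022.

[2] H. Shakhatreh, A. Khreishah, J. Chakareski, H. Bany Salameh and I. Khalil, "On the continuous coverage problem for a swarm of UAVs," arXiv:1705.09766, 2017.

[3] E. Hartuv, N. Agmon and S. Kraus, "Scheduling spare drones for persistent task performance under energy constraints," *Proc. AAMAS*, 2018.

[4] V. Ramesh and A. Thomas, "Robust fleet sizing for multi-UAV inspection missions under synchronized replacement demand," arXiv:2604.15890, 2026.

[5] N. Mathew, S. L. Smith and S. L. Waslander, "Multirobot rendezvous planning for recharging in persistent tasks," *IEEE Trans. Robotics*, 31(1):128–142, 2015.

[6] K. Yu, A. K. Budhiraja and P. Tokekar, "Algorithms for routing of unmanned aerial vehicles with mobile recharging stations," arXiv:1704.00079, 2017.

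[7] S. Seyedi, Y. Yazıcıoğlu and D. Aksaray, "Persistent surveillance with energy-constrained UAVs and mobile charging stations," arXiv:1908.05727, 2019.

[8] X. Lin, Y. Yazıcıoğlu and D. Aksaray, "Robust planning for persistent surveillance with energy-constrained UAVs and mobile charging stations," *IEEE Robotics and Automation Letters*, 2022.

[9] A. Trotta, U. Muncuk, M. Di Felice and K. R. Chowdhury, "Persistent crowd tracking using unmanned aerial vehicle swarms," *IEEE Vehicular Technology Magazine*, June 2020.

[10] P. X. Gallagher, "A large sieve density estimate near $\sigma=1$," *Invent. Math.*, 11:329–339, 1970.

## Appendix A: Proof of Lemma 2

We may assume that $vH$ is below a small constant depending on $\varepsilon$, since otherwise the claim is trivial for large $C$. Take a schedule as in Lemma 1. We compare it, one window at a time, with a periodic timetable.

*1) Cost per unit of service.* For a location and $t\in[t_k,t_{k+1})$, define

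$$\lambda(t)=\frac{F_k}{P_k},\qquad\mu(t)=\frac{x(s_k)+x(u_k)}2,\qquad\omega(t)=\frac{W_k\delta_k}{P_k},$$

where $\delta_k=1-F_k$ is the unused battery. The integral of $\lambda$ over a shift is $F_k$. By (1), it suffices to bound the time average of $\sum_i\lambda_i$ from below.

Direct calculation and the triangle inequality give

$$\lambda=\frac{1+\omega}{1-W_k}\ge\frac1{1-2|\mu-a|}+\omega .$$

The function $1/(1-2|y-a|)=\sum_{j\ge0}(2|y-a|)^j$ stays convex when its term $4|y-a|^2$ is removed. It is therefore at least $1/p-2e\cdot y/p^2+4|y|^2$. Since the origin minimizes $L$, we also have $\sum_ie_i/p_i^2=0$. Hence

$$\sum_i\lambda_i\ge L^*-\sum_i\frac2{p_i^2}\,e_i\cdot(\mu_i-x)+\sum_i\big(4|\mu_i|^2+\omega_i\big).\tag{5}$$

Fix a closed window $J\subset[0,\infty)$ of length $H$, and put $\xi=v+\max_J|x|$. Since $|\mu_i-x|\le v$, we have $|\mu_i|\ge\xi-3vH$ on $J$, and so

$$4|\mu_i|^2\ge2\xi^2-36v^2H^2.\tag{6}$$

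*2) Comparison with a periodic timetable.* For a phase $\theta$, let the times $t_k^*$ run through $\theta+p\mathbb Z$. Put $s_k^*=t_k^*-g$ and $u_k^*=t_{k+1}^*+g$, and define $\mu^*$ from these times as $\mu$ was defined above. This timetable need not be feasible. We claim that each location has a phase for which

$$\frac2{p^2}\int_J|\mu-\mu^*|\le\int_J(2\xi^2+\omega)+C(v+v^2H^3).\tag{7}$$

We always have $|\mu-\mu^*|\le2v$. If $\xi>\varepsilon/2$, the left side is at most $CvH\xi\le H(2\xi^2+Cv^2)$, for any phase.

Now let $\xi\le\varepsilon/2$. Let $t_{k_0},\dots,t_{k_1}$ be the handovers in $J$, of which there is at least one. For $k_0\le k<k_1$, both $\alpha_k$ and $\beta_k$ are within $\xi$ of $g$. Consequently,

$$W_k\ge\varepsilon,\qquad P_k+\delta_k\ge\varepsilon,\qquad|P_k-p|\le2\xi+\delta_k .$$

Let $D$ be the sum of these $\delta_k$. Then $\int_J\omega\ge\varepsilon D$ and $k_1-k_0\le(H+D)/\varepsilon$. Choose the phase so that $t^*_{k_0}=t_{k_0}$. For $k_0\le k\le k_1$ we obtain

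$$|t_k-t_k^*|\le E:=C(H\xi+D).$$

The take-offs and landings of the sorties in question differ from the starred ones by at most $E+\xi$.

Discard the parts of $J$ that lie outside $[t_{k_0},t_{k_1})$ or within $E$ of $\theta+p\mathbb Z$. They have total length at most $2+CHE$. At all other times the actual and starred shifts have the same index, so $|\mu-\mu^*|\le v(E+\xi)$.

The left side of (7) is thus at most $Cv(1+H^2\xi+HD)$. Here $CvHD\le\varepsilon D$ because $vH$ is small, and $CvH^2\xi\le H(2\xi^2+Cv^2H^2)$. This proves (7).

*3) Gain of the periodic timetable.* Let $\nu_k$ be the signed measure with mass $p/2$ at each of $s_k^*$ and $u_k^*$, and density $-1$ on $[t_k^*,t_{k+1}^*]$. Put $B_k(t)=-\nu_k((-\infty,t])$. Integration by parts gives

$$\int_{t_k^*}^{t_{k+1}^*}(\mu^*-x)=\int x'B_k .$$

The function $B_k$ is bounded by 1 in absolute value and supported on an interval of length 1. It has integral zero by symmetry.

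So $B=\sum_kB_k$ is $p$-periodic with mean zero. It has slope 1 and jumps by $-p/2$ at each $s_k^*$ and each $u_k^*$. These properties determine it:

$$B(t)=\frac p2\Big[S\Big(\frac{t-\theta+g}p\Big)+S\Big(\frac{t-\theta-g}p\Big)\Big].$$

At most $C$ of the supports contain an end of $J$, so $\int_J(\mu^*-x)$ differs from $\int_Jx'B$ by at most $Cv$. Using $|x'|\le v$ and the definition of $K_H$ for each of the two terms of $B$, we get

$$\sum_i\frac2{p_i^2}\,e_i\cdot\int_J(\mu_i^*-x)\le2vHK_HL^*+CNv.\tag{8}$$

Combining (5)–(8) yields

$$\frac1H\int_J\sum_i\lambda_i\ge(1-2vK_H)L^*-CN(v/H+v^2H^2).$$

We average over consecutive windows and use $N\le L^*$. ∎

## Appendix B: Auxiliary Results

**Lemma 3.** *If $d$ is $v$-Lipschitz on an interval of length $\ell$, with end values $A$ and $B$, then*

$$\int d\le\ell\,\frac{A+B}2+\frac{v\ell^2}4-\frac{(B-A)^2}{4v}.$$

*Proof.* Place the interval at $[0,\ell]$ and integrate $d(t)\le\min\{A+vt,\;B+v(\ell-t)\}$. ∎

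**Lemma 4.** *Let $v,r\in(0,1]$ and $q=1-v/2$. Let $P,W\ge0$ with $F=P+W\le1$, and let $z\le\min\{vP,W\}$. Then*

$$PF-qP^2+z(r-P)-\frac{z^2}{2v}\le(1-2qr)P+qr^2F.$$

*Proof.* The claim is equivalent to $X\le Y$, where

$$X=z(r-P)-\frac{z^2}{2v},\qquad Y=q(r-P)^2+(1-F)(P-qr^2).$$

Maximizing over $z$ gives $X\le v(r-P)^2/2\le q(r-P)^2$. This settles the case $P\ge qr^2$.

Let $P<qr^2$. Put $y=z/v\le P$ and $\eta=r-qr^2$. Expanding both expressions gives

$$X=z(qr^2-P)+\frac v2(2y\eta-y^2),$$

$$Y=W(qr^2-P)+\frac v2P(1-P)+qP(1-r)^2.$$

As $z\le W$, it suffices to show that $2y\eta-y^2\le P(1-P)$. We have $0\le\eta\le r-r^2/2\le1/2$ and $\eta\le1-P$. There are three cases:

- If $y\le0$, the left side is nonpositive.
- If $P\ge1/2$, it is at most $\eta^2\le(1-P)^2\le P(1-P)$.
- If $0<y\le P<1/2$, it is at most $y(1-y)\le P(1-P)$. ∎

**Lemma 5.** *Let $e_1,\dots,e_N$ be equally spaced unit vectors in the plane, with $N\ge2$. In whatever order they are added, their partial sums lie in a disc of radius $\rho_N=1/(2\sin(\pi/N))$.*

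*Proof.* Let $E_k$ be the partial sums, indexed cyclically. Let their smallest enclosing disc have center $z$ and radius $\rho$. Then $z=\sum\gamma_kE_k$ for convex weights $\gamma_k$ supported on the boundary of the disc.

The steps $y_k-y_{k+1}=\gamma_k(E_k-z)$ sum to zero, so they define a closed polygon of length $\rho$. Summation by parts gives

$$\sum_k(E_k-E_{k-1})\cdot y_k=\sum_k\gamma_kE_k\cdot(E_k-z)=\rho^2 .$$

Number the $e_i$ in angular order, and let $y_i^*$ maximize $e_i\cdot y$ over the convex hull of that polygon. These points occur in cyclic order on the boundary of the hull, whose perimeter is at most $\rho$.

Write $e_i=E_i^*-E_{i-1}^*$, where the $E_i^*$ form a regular polygon with unit sides centered at the origin. Then $|E_i^*|=\rho_N$, and

$$\rho^2\le\sum_ie_i\cdot y_i^*=\sum_iE_i^*\cdot(y_i^*-y_{i+1}^*)\le\rho_N\,\rho .$$

Hence $\rho\le\rho_N$. ∎
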